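\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[a4paper,bottom=4.3cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bOmega}{{\mathbf{\Omega}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\bz}{{\mathbf{z}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{On volume sampling of vector-valued functions\\without singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A square-integrable function $f$ with values in a Hilbert space can be approximated from the span of $k$ of its own samples with an error at most $\sqrt{k+1}$ times the best error among all $k$-dimensional subspaces. Kressner, Ni and Uschmajew (arXiv:2304.03212) proved this by expressing expected volumes through the singular values of $f$. We give a short proof in which these volumes are never evaluated. The Gram determinant of $k+1$ samples is an eigenvalue of a product of two positive semidefinite matrices, so it is bounded by the trace of that product. Integrating this bound gives the theorem. The proof needs no Schmidt decomposition, no optimal subspace, no Cauchy--Binet formula and no induction.
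\end{abstract}

\section{Introduction}

Throughout, $\mathcal H$ is a real Hilbert space, not necessarily separable, and $(\Omega,\mathcal A,\mu)$ is a measure space with $0<\mu(\Omega)<\infty$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$, and $\|\cdot\|_{L^2}$ for the norm of the Lebesgue--Bochner space $L^2(\Omega;\mathcal H)$. For $k\ge1$, the average Kolmogorov width of $f\in L^2(\Omega;\mathcal H)$ is
\begin{equation}\label{eq:width}
 d_k^{(2)}(f)=\inf\big\{\|f-P_{\mathcal U}f\|_{L^2}\colon \text{$\mathcal U\subseteq\mathcal H$ a subspace with $\dim\mathcal U\le k$}\big\},
\end{equation}
where $P_{\mathcal U}$ projects orthogonally onto $\mathcal U$. If $k\le\dim\mathcal H$, then requiring $\dim\mathcal U=k$ gives the same number.

Reduced basis methods and related techniques only admit subspaces spanned by values of $f$, and one would like to know how much accuracy this costs. For the uniform norm, Binev et al.~\cite[Theorem~4.1]{Binev2011} showed that the loss is at most a factor $k+1$. For the $L^2$ norm, Kressner, Ni and Uschmajew~\cite{KNU} obtained the factor $\sqrt{k+1}$. They establish an almost everywhere convergent Schmidt decomposition of $f$, integrate the Gram determinants of its truncations, pass to the limit, and compare two elementary symmetric functions of the squared singular values.

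\paragraph*{Main result}
The purpose of this note is a simpler proof of their theorem. For a tuple $\by=(y_1,\dots,y_m)\in\Omega^m$, let $\Pi_\by$ be the orthogonal projector onto the span of $f(y_1),\dots,f(y_m)$.

\begin{theorem}[{\cite[Theorem~1]{KNU}}]\label{thm:main}
For every $f\in L^2(\Omega;\mathcal H)$ and $k\ge1$ there is a set $\hat\bOmega\in\mathcal A^{\otimes k}$ with $\mu^{\otimes k}(\hat\bOmega)>0$ such that each representative of $f$ satisfies
\begin{equation}\label{eq:main}
 d_k^{(2)}(f)\le\|f-\Pi_\by f\|_{L^2}\le\sqrt{k+1}\cdot d_k^{(2)}(f)
\end{equation}
for $\mu^{\otimes k}$-almost all $\by\in\hat\bOmega$.
\end{theorem}

From~\cite{Deshpande2006,KNU} we keep the idea of weighting a tuple by its Gram determinant, the identity~\eqref{eq:error} for the weighted error, and the final averaging. The four steps listed above are all replaced by Lemma~\ref{lemma:volume}, which integrates a single inequality for $(k+1)\times(k+1)$ matrices. That inequality compares the samples with an \emph{arbitrary} subspace $\mathcal U$. Since the weights do not depend on $\mathcal U$, we need to know neither the value of the infimum~\eqref{eq:width} nor that it is attained.

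\paragraph*{Finite-dimensional setting}
For the counting measure on a finite set, Theorem~\ref{thm:main} is the column subset selection bound of Deshpande, Rademacher, Vempala and Wang~\cite{Deshpande2006}, who also showed that the constant is optimal. Their argument is the model for~\cite{KNU}. Other proofs are now known for matrices. Osinsky~\cite{Osinsky2023} selects one column at a time, while updating an orthonormal basis and a residual orthogonal to it. Cortinovis and Kressner~\cite{CK2024} randomize this recursion. Epperly~\cite{Epperly2025} derives their bound from a regression result of Derezi\'nski and Warmuth~\cite[Theorem~5]{DW2017}, whose proof combines a leave-one-out identity with the Cauchy--Binet formula.

In these later proofs the selection depends on a given approximation of the row space, and the bound~\eqref{eq:main} results from choosing the dominant singular subspace. The natural way to extend them to Theorem~\ref{thm:main} is to establish the existence of that subspace in $L^2(\Omega)$, relate it to~\eqref{eq:width}, and carry the recursion or the Cauchy--Binet formula over to measure spaces. The proof below needs none of these steps, and it is the same for matrices and for functions.

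Its two ingredients have classical relatives. Estimating an enlarged matrix through its cofactors is standard in maximum volume arguments for the uniform norm~\cite{Binev2011,Goreinov2001,NU2026}; see~\cite[Theorem~7 and Remark~8]{Ullrich2026} for an account of the version with the trace of the adjugate, attributed there to de Hoog and Hegland. We pair the adjugate with the Gramian of the residuals instead. The resulting off-diagonal terms are handled by the usual tensor product proof of Schur's theorem~\cite{Schur1911} that products of positive semidefinite kernels are positive semidefinite. A similar sign computation bounds the norm of fermionic creation operators. We are not aware of an earlier proof of the volume sampling bound along these lines.

\paragraph*{Measurable functions and representatives}
By definition, $f$ is almost everywhere a limit of measurable simple functions. After setting all these functions to zero on a measurable null set, the convergence holds everywhere. We fix this representative. Then $(x,x')\mapsto\langle Af(x),Af(x')\rangle$ is $\mathcal A^{\otimes2}$-measurable for every bounded operator $A$ on $\mathcal H$. Any other representative agrees with ours outside a null set $N$, and so gives the same projector $\Pi_\by$ and the same error for all $\by\in(\Omega\setminus N)^k$. It is therefore enough to prove Theorem~\ref{thm:main} for the fixed representative.

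\section{Gram determinants}

For $\bz\in\Omega^m$ put
\[
 G(\bz)=\big[\langle f(z_i),f(z_j)\rangle\big]_{i,j=1}^m,\qquad
 R_\bz=I-\Pi_\bz,\qquad
 V_m=\int_{\Omega^m}\det G\dd\mu^{\otimes m}.
\]
Each term in the Leibniz expansion of $\det G(\bz)$ has modulus at most $\prod_i\|f(z_i)\|^2$, so $0\le V_m<\infty$. We regard $\Omega^0$ as a single point of mass one, with $\det G=1$ and $R_\bz=I$. In particular, $V_0=1$.

For $a\in\mathcal H$, let $w_a\in\R^m$ have the entries $\langle a,f(z_i)\rangle$. The familiar ``base times height'' formula states that
\begin{equation}\label{eq:border}
 \det\begin{bmatrix}\langle a,b\rangle&w_a^T\\ w_b&G(\bz)\end{bmatrix}
 =\langle R_\bz a,R_\bz b\rangle\,\det G(\bz)\qquad\text{for all $a,b\in\mathcal H$.}
\end{equation}
Indeed, write $\Pi_\bz a=\sum_i\alpha_if(z_i)$ and subtract the corresponding combination of the lower rows from the top row. The top row becomes $[\langle R_\bz a,b\rangle,0,\dots,0]$, and $\langle R_\bz a,b\rangle=\langle R_\bz a,R_\bz b\rangle$.

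For $a=b=f(x)$, the left side of~\eqref{eq:border} is $\det G(x,\bz)$. Integrating first over $x$ and then over $\bz$, we find from Tonelli's theorem that
\begin{equation}\label{eq:error}
 V_{m+1}=\int_{\Omega^m}\|f-\Pi_\bz f\|_{L^2}^2\,\det G(\bz)\dd\mu^{\otimes m}(\bz),
\end{equation}
and that the integrand is $\mathcal A^{\otimes m}$-measurable.

\section{Expected volume}

In view of~\eqref{eq:error}, what matters is the ratio of two consecutive expected volumes. It can be bounded without computing either of them.

\begin{lemma}\label{lemma:volume}
For every $k\ge1$ we have $V_{k+1}\le(k+1)\,d_k^{(2)}(f)^2\,V_k$.
\end{lemma}

\begin{proof}
Take any subspace $\mathcal U$ with $\dim\mathcal U\le k$, and let $e=f-P_{\mathcal U}f$. For $\by\in\Omega^{k+1}$, let $G=G(\by)$, let $E$ be the Gramian of $e(y_1),\dots,e(y_{k+1})$, and let $C$ be the adjugate of $G$. The Gramians are positive semidefinite, and so is $C=\lim_{t\downarrow0}\det(G+tI)\,(G+tI)^{-1}$.

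The matrix $G-E$ is the Gramian of the $k+1$ vectors $P_{\mathcal U}f(y_i)\in\mathcal U$, so it is singular. A nonzero vector $c$ in its kernel satisfies
\[
 CEc=CGc=(\det G)\,c.
\]
Thus $\det G$ is an eigenvalue of $CE$. All eigenvalues of $CE$ are nonnegative, because they are those of $E^{1/2}CE^{1/2}$. Hence
\begin{equation}\label{eq:trace}
 \det G\le\tr(CE)=\sum_{i,j=1}^{k+1}C_{ij}E_{ij}.
\end{equation}

We integrate~\eqref{eq:trace} over $\Omega^{k+1}$. Fubini's theorem applies to each term, since $\|e(x)\|\le\|f(x)\|$ and the Leibniz expansion give $|C_{ij}E_{ij}|\le k!\prod_\ell\|f(y_\ell)\|^2$. A permutation of the points permutes the rows and columns of $G$, $C$ and $E$ simultaneously, so it suffices to consider $(i,j)=(1,1)$ and $(i,j)=(1,2)$.

The diagonal term $C_{11}E_{11}=\det G(y_2,\dots,y_{k+1})\,\|e(y_1)\|^2$ has the integral $\|e\|_{L^2}^2V_k$.

For the off-diagonal term, write $\by=(x,x',\bz)$ with $\bz\in\Omega^{k-1}$. Deleting the first row and second column of $G$ leaves the matrix in~\eqref{eq:border} with $a=f(x')$ and $b=f(x)$. Therefore
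\[
 C_{12}E_{12}=-\det G(\bz)\,\langle R_\bz f(x),R_\bz f(x')\rangle\,\langle e(x),e(x')\rangle .
\]
In the Hilbert space $\mathcal H\otimes\mathcal H$ we have $\langle a\otimes b,a'\otimes b'\rangle=\langle a,a'\rangle\langle b,b'\rangle$. For every fixed $\bz$, this gives
\[
 \int_\Omega\int_\Omega C_{12}E_{12}\dd\mu(x)\dd\mu(x')
 =-\det G(\bz)\,\Big\|\int_\Omega R_\bz f(x)\otimes e(x)\dd\mu(x)\Big\|_{\mathcal H\otimes\mathcal H}^2\le0 .
\]
The Bochner integral exists because its integrand is a pointwise limit of simple functions and has norm at most $\|f(x)\|^2$.

Dropping the off-diagonal terms and adding the $k+1$ diagonal ones, we obtain $V_{k+1}\le(k+1)\,\|f-P_{\mathcal U}f\|_{L^2}^2\,V_k$. Now take the infimum over $\mathcal U$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Set $\gamma=(k+1)\,d_k^{(2)}(f)^2$, and let $m$ be the largest index in $\{0,\dots,k\}$ with $V_m>0$. Then $V_{m+1}\le\gamma V_m$. This is Lemma~\ref{lemma:volume} if $m=k$, and otherwise it holds because $V_{m+1}=0$. The set $B=\{\bz\in\Omega^m\colon\det G(\bz)>0\}$ has positive measure, and~\eqref{eq:error} shows that
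\[
 \int_B\big(\|f-\Pi_\bz f\|_{L^2}^2-\gamma\big)\det G(\bz)\dd\mu^{\otimes m}(\bz)=V_{m+1}-\gamma V_m\le0 .
\]
The integrand is measurable and cannot be positive almost everywhere on $B$. Hence
\[
 S=\big\{\bz\in B\colon\|f-\Pi_\bz f\|_{L^2}^2\le\gamma\big\}
\]
is measurable and has positive measure, and the same is true of $\hat\bOmega=S\times\Omega^{k-m}$. Further samples cannot increase the projection error, so the upper bound in~\eqref{eq:main} holds on all of $\hat\bOmega$. The lower bound holds by~\eqref{eq:width}, since $k$ samples span a space of dimension at most $k$. \qed

\bigskip

We close with two by-products. First, if $V_k>0$, then~\eqref{eq:error} and Lemma~\ref{lemma:volume} say that the expected squared error under the density $\det G/V_k$ is at most $(k+1)\,d_k^{(2)}(f)^2$. So the bound in expectation from~\cite[Theorem~4]{KNU} is recovered as well.

Second, the proof covers $n\ge k$ samples. For $\by\in\Omega^{n+1}$ the kernel of $G-E$ has dimension at least $n+1-k$, so the eigenvalue $\det G$ of $CE$ has at least this multiplicity. Thus~\eqref{eq:trace} becomes $(n+1-k)\det G\le\tr(CE)$, now with $n+1$ diagonal terms. The remaining steps are unchanged and give
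\[
 \|f-\Pi_\by f\|_{L^2}\le\sqrt{\frac{n+1}{n+1-k}}\cdot d_k^{(2)}(f)
\]
on a subset of $\Omega^n$ of positive measure. For matrices, this is the bound of Guruswami and Sinop~\cite{GS2012}.

\end{document}
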